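# Exact Sum Rules for Extended Epigraphs of Conjugate Mappings and Uniform Duality for Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the convex vector problem
$$({\rm VP})\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\}$$
in finite-dimensional spaces, with $m\ge2$ objectives. Its Fenchel-Lagrange duality, due to Dinh and Long, rests on the formula $\operatorname{epi}(F_1+F_2)^*=\Psi(\mathfrak E{\rm pi}\,F_1^*\boxplus\mathfrak E{\rm pi}\,F_2^*)$, in which $\Psi$ breaks sets into their points. We ask when $\Psi$ can be dispensed with. The extended epigraphs themselves add if and only if one summand is affine on the domain of the other. A weaker property is that each value $(F_1+F_2)^*(L)$ is reproduced, as a whole, by a single splitting of $L$. For $m\ge3$ we prove, without any smoothness assumption, that this holds if and only if $F_1$ and $F_2$ are blockwise proportional. For $m=2$ the same is true when $F_1$ is differentiable, and false in general. As an application, we determine when one dual variable yields the whole weak infimum of each linear perturbation of (VP).

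**AMS classification:** 49N15; 52A41; 90C25; 90C29; 90C46.

**Keywords:** Extended epigraphs; WS-sums; exact sum rules; blockwise proportional mappings; Lagrange and Fenchel-Lagrange duality.

## 1. Introduction

Consider the vector optimization problem
$$({\rm VP})\qquad \operatorname{WInf}\{F(x): x\in C,\ G(x)\in -S\},$$
where $F:X\to Y$, $G:X\to Z$, $C\subset X$, and the spaces $Y$ and $Z$ are ordered by closed convex cones $K$ and $S$. Its feasible set is $A:=C\cap G^{-1}(-S)$.

To obtain Fenchel-Lagrange dual problems for (VP), Dinh and Long [3] regarded a conjugate mapping $F^*$ as a single-valued mapping into an ordered semigroup of sets, with sum $\uplus$. They called its epigraph the extended epigraph $\mathfrak E{\rm pi}\,F^*$. For $K$-convex mappings satisfying a continuity condition they proved [3, Lemma 3.4]
$$\operatorname{epi}(F_1+F_2)^*=\Psi\big(\mathfrak E{\rm pi}\,F_1^*\boxplus\mathfrak E{\rm pi}\,F_2^*\big),\qquad \Psi(L,U):=\{L\}\times U.\tag{1}$$
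In (1), the splitting $L=L_1+L_2$ may change from one point of $(F_1+F_2)^*(L)$ to another. It is natural to ask whether the sum rule holds in the semigroup itself, either in the form
$$\mathfrak E{\rm pi}\,(F_1+F_2)^*=\mathfrak E{\rm pi}\,F_1^*\boxplus\mathfrak E{\rm pi}\,F_2^*,\tag{2}$$
or in the weaker form
$$\forall L\ \ \exists L_1:\qquad (F_1+F_2)^*(L)=F_1^*(L_1)\uplus F_2^*(L-L_1).\tag{3}$$
When $Y=\mathbb R$, each of (1)–(3) is the classical formula for the conjugate of a sum.

Duality based on weak suprema is developed in [2, 6, 9, 11]. In these works the optimal value is assembled from many dual variables, and the same is true of the set-valued theory in [5]. The sequel [4] extends (1) to perturbation mappings and other qualification conditions, still under $\Psi$. A single operator does suffice in Zowe's theorem [13], but there the supremum is one point of an order complete vector lattice. A question of a similar type, on the exactness of affine decision rules for all right-hand sides of a robust linear program, was recently settled by Leclère [8]. To our knowledge, neither (2) nor (3) has been studied for $\dim Y\ge2$.

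Our aim is to characterize both properties in finite dimensions, when $F_1$ is finite-valued and $F_2$ is lower semicontinuous with a domain of nonempty interior. Formula (2) holds only in trivial cases. Formula (3) has nontrivial solutions. If $\dim Y\ge3$, they are exactly the pairs for which, in a suitable direct decomposition of $X$,
$$F_1+F_2=\sum_j\Phi_j(x_j),\qquad F_1=\sum_j\theta_j\Phi_j(x_j)+\text{an affine mapping}\quad\text{on }\operatorname{dom}F_2,$$
with $\theta_j\in[0,1]$. The bound $\dim Y\ge3$ is sharp. In fact, (3) may hold for two objectives and fail once a third, identically zero, objective is added.

The difficulty is that, for nonsmooth mappings, the optimal splittings of the scalarized problems are not unique. We show that linear choices on three-dimensional subspaces force one global linear choice.

Section 2 fixes the notation and translates (3) into scalar terms. Section 3 states two basic lemmas, which are proved in the appendices. Section 4 contains the main results, and Section 5 applies them to the three dual problems of [3].

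## 2. Preliminaries, Notation and First Results

Throughout, $X,Y,Z$ are finite-dimensional normed spaces and $m:=\dim Y\ge2$. The cone $K\subset Y$ is closed, convex and pointed, with $\operatorname{int}K\neq\emptyset$. Its dual cone $K^+$ then has nonempty interior, and each $\lambda\in\operatorname{int}K^+$ is positive on $K\setminus\{0\}$. We write $y\leqq_Ky'$ if $y'-y\in K$. Pairings and compositions are written by juxtaposition, as in $\lambda y$, $\lambda F$ and $ux$. The indicator mapping $I_C$ equals $0$ on $C$ and $+\infty_Y$ elsewhere.

*Weak suprema and extended epigraphs.* We recall the notions of [3]. For $\emptyset\ne M\subset Y$, the set $\operatorname{WSup}M$ is $\operatorname{bd}(M-\operatorname{int}K)$ if $M-\operatorname{int}K\ne Y$, and $\{+\infty_Y\}$ otherwise. Also, $\operatorname{WInf}M:=-\operatorname{WSup}(-M)$.

The class $\mathcal P_p(Y)$ consists of the sets $U$ such that $Y$ is the disjoint union of $U-\operatorname{int}K$, $U$ and $U+\operatorname{int}K$. On this class,
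$$U\preccurlyeq_KV\iff U\subset V-K,\qquad U\uplus V:=\operatorname{WSup}(U+V),$$
and $\{+\infty_Y\}$ is adjoined as a greatest and absorbing element. For a proper mapping $F$,
$$F^*(L):=\operatorname{WSup}\,(L-F)(\operatorname{dom}F),$$
$$\mathfrak E{\rm pi}\,F^*:=\{(L,U)\in\mathcal L(X,Y)\times\mathcal P_p(Y):F^*(L)\preccurlyeq_KU\}.$$
The $\boxplus$-sum of two subsets of $\mathcal L(X,Y)\times\mathcal P_p(Y)$ consists of the pairs $(L_1+L_2,U_1\uplus U_2)$ formed from their elements. Pairs with $U_1\uplus U_2=\{+\infty_Y\}$ are discarded.

*Upper sets.* An *upper set* is a nonempty closed set $Q\subset Y$ with $Q+K=Q$. Put $U_Q:=-\operatorname{bd}Q$ if $Q\ne Y$, and $U_Y:=\{+\infty_Y\}$. By [3, Proposition 2.1 and Lemma 3.1] (see also [9]), $Q\mapsto U_Q$ is a bijection onto $\mathcal P_p(Y)\cup\{\{+\infty_Y\}\}$, with $Q=K-U_Q$ for $Q\neq Y$. Consequently,
$$U_Q\preccurlyeq_KU_{Q'}\iff Q\subset Q',\qquad U_Q\uplus U_{Q'}=U_{\operatorname{cl}(Q+Q')},\qquad F^*(L)=U_{P_F(L)},\tag{4}$$
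where $P_F(L):=\operatorname{cl}\big((F-L)(\operatorname{dom}F)+K\big)$. In particular,
$$(F_1+F_2)^*(L_1+L_2)\preccurlyeq_KF_1^*(L_1)\uplus F_2^*(L_2).\tag{5}$$
Thus the inclusion "$\supset$" in (2) always holds. Applying (2) to $U=(F_1+F_2)^*(L)$ shows that (2) implies (3).

*The standing assumption.* In Sections 2–4 and in the appendices we assume:

$(H)$ The mappings $F_1:X\to Y$ and $F_2:X\to Y\cup\{+\infty_Y\}$ are $K$-convex, $\lambda F_2$ is lower semicontinuous (lsc) for each $\lambda\in\operatorname{int}K^+$, and $\Omega:=\operatorname{int}\operatorname{dom}F_2\neq\emptyset$.

We put $F_0:=F_1+F_2$. As $K^+$ spans $Y^*$, the mappings $F_i$ are locally Lipschitz on $\Omega$, so (1) holds. The set $\Omega'\subset\Omega$ on which both $F_1$ and $F_2$ are differentiable has full measure in $\Omega$.

*Scalarization.* Let $E:=Y^*\times X^*$. For $i=0,1,2$ define
$$g_i(\lambda,u):=\sup_{x\in\operatorname{dom}F_i}[ux-\lambda F_i(x)]\quad\text{if }\lambda\in K^+,$$
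and $g_i(\lambda,u):=+\infty$ otherwise. These functions are proper, lsc and sublinear, and
$$g_0(\lambda,u)\le g_1(\lambda,a)+g_2(\lambda,u-a),\qquad\forall a\in X^*.\tag{6}$$
We call $L_1$ an *exact splitting* of $L$ if the equality in (3) holds.

**Proposition 2.1.** *An operator $L_1$ is an exact splitting of $L$ if and only if*
$$g_0(\lambda,\lambda L)=g_1(\lambda,\lambda L_1)+g_2(\lambda,\lambda L-\lambda L_1),\qquad\forall\lambda\in K^+.\tag{7}$$

*Proof.* By (4), exactness means that $P_{F_0}(L)=\operatorname{cl}\big(P_{F_1}(L_1)+P_{F_2}(L-L_1)\big)$. Both sides are convex upper sets, and (7) states that their support functions agree on $-K^+$. ∎

*The lineality space.* Let $\nu\in\operatorname{int}K^+$. If $\nu F_0$ is affine on a convex subset of $\operatorname{dom}F_2$, then so are $F_1$ and $F_2$. Indeed, the defects in their convexity inequalities lie in $K$, and $\nu$ annihilates the sum of these defects.

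A proper lsc convex function that is affine on a line has the direction of that line in its lineality space [10, Theorem 8.8]. Hence the lineality space $N$ of $\nu F_0$ does not depend on $\nu$, and there are $B_i\in\mathcal L(N,Y)$ with
$$F_i(x+h)=F_i(x)+B_ih,\qquad\forall x\in X,\ h\in N,\ i=1,2.\tag{8}$$

## 3. Tools and Basic Lemmas

### 3.1. Common Affine Minorants

The first lemma is obtained by testing (2) on a nonconvex upper set.

**Lemma 3.1 (Basic lemma 1).** *Assume that (2) holds. Let $\lambda_0,\lambda_1\in\operatorname{int}K^+$ be linearly independent, and let $x_j\in\operatorname{dom}F_2$ and $u_j\in\partial(\lambda_jF_0)(x_j)$ for $j=0,1$. Then there are $i\in\{1,2\}$ and an affine mapping $J(x)=Bx+b$ such that*

(i) *$J\leqq_KF_i$ on $\operatorname{dom}F_i$, with equality on $[x_0,x_1]$;*

(ii) *$u_j-\lambda_jB\in\partial(\lambda_jF_{3-i})(x_j)$ for $j=0,1$.*

*Proof.* See Appendix A. ∎

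### 3.2. Exact Rules

In this subsection we assume that **(3) holds and $N=\{0\}$**.

By [10, Theorem 13.4], $\operatorname{dom}(\lambda F_0)^*$ has nonempty interior for each $\lambda\in\operatorname{int}K^+$. Hence
$$\mathcal D:=\operatorname{int}\operatorname{dom}g_0$$
is a nonempty open convex cone in $E$. For $(\lambda,u)\in\mathcal D$, the supremum defining $g_0(\lambda,u)$ is attained, exactly at the points of $\partial(\lambda F_0)^*(u)$.

**Definition 3.1.** Let $\Pi$ be a linear subspace of $E$. A linear mapping $a:\Pi\to X^*$ is an *exact rule* on $\Pi$ if $g_0=\varphi_1+\varphi_2$ on $\Pi$, where, for $\xi=(\lambda,u)$,
$$\varphi_1(\xi):=g_1(\lambda,a(\xi)),\qquad\varphi_2(\xi):=g_2(\lambda,u-a(\xi)).$$

For an exact rule and $\xi\in\Pi$, the definition gives at once:
$$\text{every maximizer in }g_0(\xi)\text{ is a maximizer in }\varphi_1(\xi).\tag{9}$$

**Lemma 3.2.** *Every subspace $\Pi\subset E$ with $\dim\Pi\le m$ and $\Pi\cap\mathcal D\ne\emptyset$ carries an exact rule.*

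*Proof.* Take a basis $\xi_1,\dots,\xi_d$ of $\Pi$ lying in $\mathcal D$. As $d\le m$, there are $\xi_j^n=(\lambda_j^n,u_j^n)\in\mathcal D$ converging to $\xi_j$, with $\lambda_1^n,\dots,\lambda_d^n$ linearly independent. Choose $L^n$ with $\lambda_j^nL^n=u_j^n$ for all $j$, and an exact splitting $L_1^n$ of $L^n$. Put $a_j^n:=\lambda_j^nL_1^n$.

Fix $\bar x\in\Omega$. By (7),
$$g_0(\xi_j^n)\ge a_j^nh+u_j^n\bar x-\lambda_j^nF_1(\bar x+h)-\lambda_j^nF_2(\bar x),\qquad\forall h\in X.$$
Taking $\|h\|\le1$ shows that the $a_j^n$ are bounded. Pass to a subsequence along which they converge, and define the linear mapping $a$ by $a(\xi_j):=\lim_na_j^n$.

Let $\xi=\sum c_j\xi_j\in\Pi\cap\mathcal D$, and apply (7) to $L^n$ and $\sum c_j\lambda_j^n$. Since $g_0$ is continuous on $\mathcal D$ and $g_1,g_2$ are lsc, we get $\varphi_1(\xi)+\varphi_2(\xi)\le g_0(\xi)$.

If $\xi\in\Pi\cap\operatorname{dom}g_0$ and $t>0$, then $\xi+t\xi_1\in\mathcal D$, and so
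$$(\varphi_1+\varphi_2)(\xi+t\xi_1)\le g_0(\xi)+tg_0(\xi_1).$$
Letting $t\downarrow0$ gives $\varphi_1(\xi)+\varphi_2(\xi)\le g_0(\xi)$. The reverse inequality holds on all of $\Pi$ by (6). ∎

At certain points all exact rules agree. Let
$$R:=\{(\lambda,\lambda F_0'(x)):\lambda\in\operatorname{int}K^+,\ x\in\Omega'\}\ \cup\ \{(0,w):w\in X^*\text{ is bounded above on }\Omega\},$$
$$\sigma(\lambda,\lambda F_0'(x)):=\lambda F_1'(x),\qquad\sigma(0,w):=0.$$
Note that $R\subset\operatorname{dom}g_0$.

**Lemma 3.3.** *The mapping $\sigma$ is well defined, and every exact rule on a subspace $\Pi$ agrees with $\sigma$ on $\Pi\cap R$. Moreover, $R$ spans $E$.*

*Proof.* Let $a$ be an exact rule on $\Pi$ and let $\eta\in\Pi\cap R$. If $\eta=(\lambda,\lambda F_0'(x))$, then (9) gives $a(\eta)=\lambda F_1'(x)$. If $\eta=(0,w)$, then $\sup_{x\in X}a(\eta)x=\varphi_1(\eta)<\infty$, so $a(\eta)=0$. By Lemma 3.2, each $\eta\in R$ lies in a subspace carrying an exact rule. This proves the first two assertions.

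Suppose that $\mu y+wh=0$ for all $(\mu,w)\in R$. The second part of $R$ gives $\Omega+\mathbb Rh=\Omega$. The first part gives $F_0'(x)h=-y$ on $\Omega'$. Thus $h\in N=\{0\}$, and then $y=0$. ∎

**Lemma 3.4 (Basic lemma 2).** *If $m\ge3$, or if $F_1$ is differentiable, then $\sigma$ extends to a linear mapping from $E$ to $X^*$.*

*Proof.* See Appendix B. ∎

## 4. Exact Sum Rules for Conjugate Mappings

**Theorem 4.1 (Sum rule for extended epigraphs).** *Under $(H)$, formula (2) holds if and only if $F_1$ is affine on $\operatorname{dom}F_2$, or $F_2$ is finite and affine on $X$.*

*Proof.* [$\Leftarrow$] A convex function that is affine on a nonempty open set dominates that affine function everywhere. So in both cases there are $i\in\{1,2\}$ and $J(x)=Bx+b$ with $J\leqq_KF_i$ and $F_0=J+F_{3-i}$. Then
$$P_{F_i}(B)=b+K,\qquad P_{F_0}(L)=b+P_{F_{3-i}}(L-B).$$
Every upper set $Q\supset P_{F_0}(L)$ equals $(b+K)+(Q-b)$, and (2) follows from (4).

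[$\Rightarrow$] For $x\in\Omega'$ let $J_i^x$ be the affine mapping tangent to $F_i$ at $x$. It is the only affine $K$-minorant of $F_i$ that equals $F_i$ at $x$.

• *Step 1. One of the maps $x\mapsto J_i^x$ is constant on $\Omega'$.* By Lemma 3.1, any two points $x,x'\in\Omega'$ satisfy $J_1^x=J_1^{x'}$ or $J_2^x=J_2^{x'}$. Suppose that $J_1^x\ne J_1^{x'}$ for some pair, so that $J_2^x=J_2^{x'}$. For any $x''\in\Omega'$, the mapping $J_1^{x''}$ differs from $J_1^x$ or from $J_1^{x'}$. In both cases $J_2^{x''}=J_2^x$.

If $J_1^x$ is constant, then $F_1$ is affine on $\operatorname{cl}\Omega$ and we are done. If $J_2^x$ is constant, lower semicontinuity shows that $F_2$ is an affine mapping plus $I_{\operatorname{cl}\Omega}$. It remains to treat this case when $\Omega\ne X$.

• *Step 2. In this case $J_1^x$ is constant as well.* Take $x_0\in\operatorname{bd}\Omega$, $x_1\in\Omega'$, and independent $\lambda_0,\lambda_1\in\operatorname{int}K^+$. The set $\partial(\lambda_0F_0)(x_0)$ contains a translate of the normal cone to $\operatorname{cl}\Omega$ at $x_0$, whereas $\partial(\lambda_0F_1)(x_0)$ is bounded. So there is $u_0\in\partial(\lambda_0F_0)(x_0)$ with
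$$u_0-\lambda_0F_2'(x_1)\notin\partial(\lambda_0F_1)(x_0).$$
Apply Lemma 3.1 with $u_1=\lambda_1F_0'(x_1)$. The alternative $i=2$ would give $B=F_2'(x_1)$, contradicting (ii). Hence $F_1=J_1^{x_1}$ on $[x_0,x_1]$.

Fix $w\in X^*\setminus\{0\}$ bounded above on $\Omega$. If $x,x'\in\Omega'$ and $wx<wx'$, the ray from $x$ through $x'$ meets $\operatorname{bd}\Omega$ beyond $x'$. Thus $F_1(x')=J_1^x(x')$, which yields $J_1^x=J_1^{x'}$. If $wx=wx'$, compare both points with a point of $\Omega'$ at another level of $w$. ∎

**Definition 4.1.** The pair $(F_1,F_2)$ is *blockwise proportional* if there exist

- a decomposition $X=X_0\oplus\dots\oplus X_s$, written $x=x_0+\dots+x_s$, where $s=0$ and $X_0=\{0\}$ are allowed,
- numbers $\theta_0=0$ and $\theta_1,\dots,\theta_s\in(0,1]$,
- $K$-convex mappings $\Phi_0:X_0\to Y\cup\{+\infty_Y\}$ and $\Phi_j:X_j\to Y$ for $j\ge1$, and an affine mapping $J:X\to Y$,

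such that
$$F_0(x)=\sum_{j=0}^s\Phi_j(x_j)\ \text{ on }X,\qquad F_1(x)=J(x)+\sum_{j=1}^s\theta_j\Phi_j(x_j)\ \text{ on }\operatorname{dom}F_2.\tag{10}$$

The next theorem is the main result of the paper.

**Theorem 4.2 (Characterization of the exact sum rule).** *Under $(H)$, consider the following statements:*

**(a)** *Every $L\in\mathcal L(X,Y)$ has an exact splitting.*

**(b)** *The pair $(F_1,F_2)$ is blockwise proportional.*

**(c)** *There are $B\in\mathcal L(X,Y)$ and $\Theta\in\mathcal L(X,X)$ such that $B+L\Theta$ is an exact splitting of $L$ for every $L$.*

*Then* **(b)** $\Rightarrow$ **(c)** $\Rightarrow$ **(a)**. *If $m\ge3$, or if $F_1$ is differentiable, the three statements are equivalent.*

*Proof.* The implication [(c) $\Rightarrow$ (a)] is trivial.

[(b) $\Rightarrow$ (c)] Write $J(x)=Bx+b$ and put $\Theta x:=\sum\theta_jx_j$. For fixed $x_1,\dots,x_s$, the mapping $x_0\mapsto F_1(x)-J(x)$ is $K$-convex. It is constant on $\operatorname{dom}\Phi_0$, which has nonempty interior in $X_0$. Hence
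$$J(x)+\sum_{j\ge1}\theta_j\Phi_j(x_j)\leqq_KF_1(x),\qquad\forall x\in X.$$
Fix $L$ and $\lambda\in K^+$. Put $L_1:=B+L\Theta$ and $\gamma_j:=\sup_{\operatorname{dom}\Phi_j}\lambda(L-\Phi_j)$. With the convention $0\cdot\infty=0$, we obtain $g_0(\lambda,\lambda L)=\sum\gamma_j$ and
$$g_1(\lambda,\lambda L_1)=-\lambda b+\sum\theta_j\gamma_j,\qquad g_2(\lambda,\lambda L-\lambda L_1)=\lambda b+\sum(1-\theta_j)\gamma_j.$$
So (7) holds.

[(a) $\Rightarrow$ (b)] Assume that $m\ge3$ or that $F_1$ is differentiable.

• *Step 1. Reduction to $N=\{0\}$.* Write $X=X'\oplus N$. By (8), the restrictions of $F_1,F_2$ to $X'$ satisfy $(H)$, and their sum has trivial lineality space.

Given an operator on $X'$, extend it to $L\in\mathcal L(X,Y)$ by $B_1+B_2$ on $N$, and take an exact splitting of $L$. Restricting all suprema in (7) to $X'$ leaves the left-hand side unchanged and does not increase the right-hand side. So, by (6), the restrictions satisfy (a).

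A representation (10) on $X'$ extends to $X$ by (8), with $N$ added to $X_0$. We may therefore assume that $N=\{0\}$.

• *Step 2. A first-order identity.* By Lemma 3.4, $\sigma(\lambda,u)=\lambda B+u\Theta$ on $R$, for some $B\in\mathcal L(X,Y)$ and $\Theta\in\mathcal L(X,X)$. The two parts of $R$ give, respectively,
$$F_1'(x)=B+F_0'(x)\Theta\ \text{ on }\Omega',\qquad\Theta(X)\subset V:=\{h:\Omega+\mathbb Rh=\Omega\}.\tag{11}$$
Hence, in the sense of distributions on $\Omega$,
$$\partial_h\partial_{h'}F_1=\partial_h\partial_{\Theta h'}F_0,\qquad\forall h,h'\in X.\tag{12}$$
Exploiting the symmetry of (12) is the classical approach to the equation $\nabla f=M\nabla g$ (see [7]).

• *Step 3. The operator $\Theta$ is diagonalizable with eigenvalues in $[0,1]$.* Fix $\nu\in\operatorname{int}K^+$. The distributional Hessians of $\nu F_0,\nu F_1,\nu F_2$ are positive semidefinite matrix-valued Radon measures on $\Omega$. Integrate the first two against one positive continuous function that makes all integrals finite. This gives symmetric bilinear forms with
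$$0\le\beta_1\le\beta_0,\qquad\beta_1(h,h')=\beta_0(h,\Theta h').$$
If $h\in V$ and $\beta_0(h,h)=0$, then $\partial_h^2(\nu F_0)=0$, so $h\in N=\{0\}$.

Let $\beta'$ be a positive semidefinite symmetric form with kernel $V$. Then $\beta:=\beta_0+\beta'$ is an inner product. By (11), $\beta(h,\Theta h')=\beta_1(h,h')$, and $0\le\beta_1\le\beta$. Thus $\Theta$ is self-adjoint for $\beta$, with spectrum in $[0,1]$.

• *Step 4. Separation of variables.* Let $X_0:=\ker\Theta$, and let $X_1,\dots,X_s$ be the eigenspaces of the distinct positive eigenvalues $\theta_1,\dots,\theta_s$. By (11),
$$\Omega=(\Omega\cap X_0)+X_1+\dots+X_s.$$
For $h\in X_j$ and $h'\in X_l$, (12) gives $(\theta_j-\theta_l)\,\partial_h\partial_{h'}F_0=0$. So the mixed derivatives between different blocks vanish.

Fix $\bar x\in\Omega\cap X_0$. It follows that $F_0(x)=\sum\Phi_j(x_j)$ on $\Omega$, where
$$\Phi_0:=F_0|_{X_0},\qquad\Phi_j(x_j):=F_0(\bar x+x_j)-F_0(\bar x)\quad(j\ge1).$$
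After composition with any $\lambda\in\operatorname{int}K^+$, both sides are proper lsc convex functions whose domains have interior $\Omega$. Hence they agree on all of $X$ [10, Corollary 7.3.4].

Finally, by (11), $F_1(x)-\sum_{j\ge1}\theta_j\Phi_j(x_j)$ has derivative $B$ almost everywhere on $\Omega$. It is therefore affine on $\Omega$, and by continuity on $\operatorname{cl}\Omega\supset\operatorname{dom}F_2$. This proves (10). ∎

The extra hypothesis for $m=2$ cannot be removed.

**Proposition 4.1.** *If $m=2$ and $F_1,F_2:X\to Y$ are $K$-convex and positively homogeneous, then* **(a)** *holds.*

*Proof.* The functions $g_i$ take only the values $0$ and $+\infty$. The set $\Gamma:=\{\lambda:g_0(\lambda,\lambda L)=0\}$ is a closed pointed convex cone in a plane. It is therefore generated by at most two linearly independent vectors $\lambda_j$.

The scalar subdifferential sum rule gives $a_j\in\partial(\lambda_jF_1)(0)$ with $\lambda_jL-a_j\in\partial(\lambda_jF_2)(0)$. Choose $L_1$ with $\lambda_jL_1=a_j$. By sublinearity, both sides of (7) vanish on $\Gamma$. By (6), both are $+\infty$ off $\Gamma$. ∎

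The interpolation used here is the one that makes affine decision rules exact on a simplex [1].

**Example 4.1.** Let $X=\mathbb R$, $K=\mathbb R^2_+$, $F_1(x)=(|x|,0)$ and $F_2(x)=(0,|x|)$. Then (a) holds by Proposition 4.1, while (b) fails.

Append a zero third component to both mappings and take $K=\mathbb R^3_+$. By Theorem 4.2, (a) now fails. To see this directly, let $Lx=(-x,-x,x)$ and $L_1x=(a_1x,a_2x,a_3x)$. At $\lambda=(1,0,0)$ and $(1,0,2)$, (7) gives $a_1=-1$ and $a_3=1$. At $\lambda=(0,1,0)$ and $(0,1,2)$, it gives $a_2=a_3=0$, a contradiction.

We do not classify the pairs satisfying (a) when $m=2$ and $F_1$ is nonsmooth.

**Remark 4.1.** Theorem 4.2 also has a consequence for scalar functions. Take $K=\mathbb R^3_+$ and $F_i=(f_i,f_i,f_i)$. Then $L$ is a triple of points of $X^*$. Condition (7) says that, on the triangle they span, the infimal convolution of $f_1^*$ and $f_2^*$ has an optimal allocation that is affine in the barycentric coordinates. So affine optimal allocations on all triangles yield one on the whole space. By Proposition 4.1, segments do not suffice: take the $\ell_1$ and Euclidean norms on $\mathbb R^2$. Affine allocations are the analogue of the linear sharing rules of risk-sharing theory [12].

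**Remark 4.2.** Lemma 3.2 of [3] is stated for an arbitrary nonempty set $M\subset Y$. With $\bar y=0$ and $M=Y\setminus\operatorname{int}P_{F_0}(L)$, it would give (a) for every pair satisfying $(H)$. So it needs a further hypothesis, such as convexity of $M-K$. That convexity is what its proof uses, and it holds wherever the lemma is applied in [3]. In particular, (1) is not affected.

## 5. Uniform Lagrange and Fenchel-Lagrange Duality for Vector Optimization Problems

Let $F:X\to Y$ be $K$-convex, let $G:X\to Z$ be $S$-convex and continuous, and let $C$ be closed and convex with nonempty interior. Assume the Slater condition

$(C_1)$ There is $\hat x\in C$ with $G(\hat x)\in-\operatorname{int}S$.

Below, $T$ ranges over $\mathcal L_+(S,K):=\{T\in\mathcal L(Z,Y):T(S)\subset K\}$. The sets introduced in [3] are
$$\begin{aligned}
\mathfrak A_1&:=\bigcup_T\mathfrak E{\rm pi}\,(F+I_C+TG)^*,\\
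\mathfrak A_2&:=\mathfrak E{\rm pi}\,F^*\boxplus\bigcup_T\mathfrak E{\rm pi}\,(I_C+TG)^*,\\
\mathfrak A_3&:=\mathfrak E{\rm pi}\,F^*\boxplus\mathfrak E{\rm pi}\,I_C^*\boxplus\bigcup_T\mathfrak E{\rm pi}\,(TG)^*.
\end{aligned}$$
By (5), and since $TG\leqq_K0$ on $A$,
$$\begin{aligned}
(F+I_A)^*(L)&\preccurlyeq_K(F+I_C+TG)^*(L)\\
&\preccurlyeq_KF^*(L+L')\uplus(I_C+TG)^*(-L')\\
&\preccurlyeq_KF^*(L+L')\uplus I_C^*(L'')\uplus(TG)^*(-L'-L'').
\end{aligned}\tag{13}$$
The negative of the left-hand side is the weak infimum of $({\rm VP}^L)$, the problem with objective $F-L$. The negatives of the three right-hand sides are the objective values of the dual problems $({\rm VD}_1^L)$, $({\rm VD}_2^L)$, $({\rm VD}_3^L)$ of [3], at the dual variables $T$, $(L',T)$ and $(L',L'',T)$, respectively.

Under our assumptions, $\operatorname{epi}(F+I_A)^*=\Psi(\mathfrak A_i)$ and stable strong duality hold for $i=1,2,3$ [3, Theorem 4.1 and Corollary 6.1]. Consider the stronger statements:

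$(\mathbf e_i)$ $\ \mathfrak E{\rm pi}\,(F+I_A)^*=\mathfrak A_i$.

$(\mathbf u_i)$ For every $L$, the objective value of $({\rm VD}_i^L)$ at some dual variable equals the whole set $\operatorname{WInf}({\rm VP}^L)$.

**Theorem 5.1 (Characterization of uniform duality).** *The following assertions hold.*

(i) *$(\mathbf e_1)\Leftrightarrow(\mathbf u_1)\Leftrightarrow A=C$.*

(ii) *For $i=2,3$, $(\mathbf e_i)$ holds if and only if $A=C$ and either $C=X$ or $F$ is affine on $C$.*

(iii) *Let $m\ge3$ or let $F$ be differentiable. For $i=2,3$, $(\mathbf u_i)$ holds if and only if $A=C$ and there are a decomposition $X=X'\oplus X''$ and a $K$-convex mapping $\Phi:X''\to Y$ such that $C+X''=C$ and $F(x)-\Phi(x'')$ is affine on $C$.*

*Proof.* • *Step 1. Each $(\mathbf e_i)$ and each $(\mathbf u_i)$ implies $A=C$.* By (13), $(\mathbf e_i)\Rightarrow(\mathbf u_i)\Rightarrow(\mathbf u_1)$. Assume $(\mathbf u_1)$.

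Fix independent $\lambda_0,\lambda_1\in\operatorname{int}K^+$ and $u_1\in\partial(\lambda_1F)(\hat x)$. For an arbitrary $u_0\in X^*$, choose $L$ with $\lambda_jL=u_j$ for $j=0,1$. By $(\mathbf u_1)$ and (4), some $T\in\mathcal L_+(S,K)$ satisfies
$$\inf_C\lambda(F-L+TG)=\inf_A\lambda(F-L),\qquad\forall\lambda\in K^+.$$
For $\lambda=\lambda_1$ the right-hand side is attained at $\hat x$, so $\lambda_1TG(\hat x)\ge0$. As $\lambda_1T\in S^+$, condition $(C_1)$ gives $\lambda_1T=0$. Hence $T(S)\subset K\cap\ker\lambda_1=\{0\}$, and $T=0$ because $S$ spans $Z$.

Taking $\lambda=\lambda_0$, we get $\inf_C(\lambda_0F-u_0)=\inf_A(\lambda_0F-u_0)$ for every $u_0$. The sets $A$ and $C$ are closed and convex, so biconjugation yields $A=C$.

• *Step 2. The case $A=C$.* The choice $T=0$ gives $(\mathbf e_1)$, which completes the proof of (i).

Moreover, $TG\leqq_K0$ on $C$, so $I_C^*(-L')\preccurlyeq_K(I_C+TG)^*(-L')$ for all $T$ and $L'$. The conjugate of the zero mapping at $0$ is $U_K$, the neutral element for $\uplus$. Hence the choice $T=0$, $L''=-L'$ is best in (13), and
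$$\mathfrak A_2=\mathfrak A_3=\mathfrak E{\rm pi}\,F^*\boxplus\mathfrak E{\rm pi}\,I_C^*.$$
For $i=2,3$, the statements $(\mathbf e_i)$ and $(\mathbf u_i)$ are therefore (2) and (3) for the pair $(F,I_C)$. Theorem 4.1 gives (ii).

• *Step 3. Proof of (iii).* By Theorem 4.2, it suffices to decide when $(F,I_C)$ is blockwise proportional.

If (10) holds, then $\sum(1-\theta_j)\Phi_j(x_j)=J(x)$ on $C$. So $\Phi_j$ is affine on its domain whenever $\theta_j<1$. Let $X''$ be the sum of the blocks with $\theta_j=1$, and $X'$ the sum of the others. This gives the stated form.

Conversely, the stated form yields (10) with $X_0=X'$, $X_1=X''$ and $\theta_1=1$. ∎

**Remark 5.1.** When $Y=\mathbb R$, all the statements $(\mathbf e_i)$ and $(\mathbf u_i)$ hold under the assumptions of this section. When $m\ge2$, they all fail as soon as the constraint $G(x)\in-S$ removes one point of $C$. Thus $\Psi$ cannot be omitted from any of the three representations in [3] unless the cone constraint is redundant.

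## Appendix A. Proof of Basic Lemma 1 (Lemma 3.1)

Choose $L$ with $\lambda_jL=u_j$ for $j=0,1$. Put $y(x):=F_0(x)-Lx$ and $I:=[x_0,x_1]$. Each $F_i$ is continuous on $I$, because an lsc convex function is continuous on segments in its domain. Let
$$W:=\{v\in Y:\lambda_jv\ge\lambda_jy(x_j),\ j=0,1\},$$
$$\nu:=\lambda_0+\lambda_1,\qquad\alpha:=\lambda_0y(x_0)+\lambda_1y(x_1).$$
Then $P_{F_0}(L)\subset W$, and $\nu\ge\alpha$ on $W$.

• *Step 1. The test set.* There is $q\in Y$ such that
$$\nu(q+y(x))<2\alpha\quad\text{and}\quad y(x)-q\notin K,\qquad\forall x\in I.\tag{14}$$
To find it, first fix a sufficiently negative value of $\nu q$, and then move $q$ far away within this level set of $\nu$. This is possible since $m\ge2$. The second condition then holds because $y(I)$ is compact and the sets $\{k\in K:\nu k\le c\}$ are bounded.

By (14), $\nu q<\alpha$. Put
$$Q:=W\cup(q+K).$$
This is an upper set containing $P_{F_0}(L)$. We have $\inf_Q\nu=\nu q$, and every sequence minimizing $\nu$ over $Q$ converges to $q$.

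• *Step 2. Splitting the point $q$.* By (2) and (4), there are operators with $L_1+L_2=L$ and upper sets $Q_i\supset P_{F_i}(L_i)$ with $\operatorname{cl}(Q_1+Q_2)=Q$. So $\inf_{Q_1}\nu+\inf_{Q_2}\nu=\nu q$.

Let $(q_i^n)$ minimize $\nu$ over $Q_i$. Then $q_1^n+q_2^l\to q$ as $n,l\to\infty$ independently, so both sequences are Cauchy. Their limits $q_i\in Q_i$ satisfy $q_1+q_2=q$.

Put $e_i(x):=F_i(x)-L_ix-q_i$. Since $Q_i+q_{3-i}\subset Q$, the convex set
$$M_i:=q+e_i(\operatorname{dom}F_i)+K$$
is contained in $Q$. Also, $e_1(x)+e_2(x)=y(x)-q$ on $I$.

• *Step 3. Choice of the index.* Let $x\in I$. By the first condition in (14), the points $q+e_1(x)$ and $q+e_2(x)$ are not both in $W$. By the second, $e_1(x)$ and $e_2(x)$ are not both in $K$. Hence $e_i(x)\in K$ for exactly one $i$, and then
$$y(x)-e_i(x)=q+e_{3-i}(x)\in W.$$
The two sets $\{x\in I:e_i(x)\in K\}$ are closed and partition $I$, so $i$ does not depend on $x$. At $x=x_j$ we get $\lambda_je_i(x_j)\le0$, whence $e_i(x_j)=0$.

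• *Step 4. Conclusion.* Put $J(x):=L_ix+q_i$. The convex set $M_i\subset Q$ contains $q$, and $Q$ coincides with $q+K$ near $q$. Thus $M_i\subset q+K$, that is, $J\leqq_KF_i$. Equality holds at $x_0$ and $x_1$, and hence on $I$ by $K$-convexity. This is (i).

The convex set $M_{3-i}\subset Q$ contains $y(x_j)=q+e_{3-i}(x_j)$. By (14), $Q$ coincides with $W$ near this point. So $y(x_j)$ is a local, hence global, minimizer of $\lambda_j$ on $M_{3-i}$. This means that $x_j$ minimizes $\lambda_j(F_{3-i}-L_{3-i})$, which is (ii). ∎

## Appendix B. Proof of Basic Lemma 2 (Lemma 3.4)

*The case where $F_1$ is differentiable.* Let $\xi=(\lambda,u)\in\mathcal D$, and let $x$ be a maximizer in $g_0(\xi)$. By (9), every exact rule defined at $\xi$ takes the value $\bar a(\xi):=\lambda F_1'(x)$ there.

Lemma 3.2, applied to subspaces of dimension at most two, shows that $\bar a$ is well defined, additive and positively homogeneous on $\mathcal D$. It therefore extends linearly to $E=\mathcal D-\mathcal D$. For $\eta\in R$ and $\xi\in\mathcal D$ we have $\xi+\eta\in\mathcal D$, and an exact rule on $\operatorname{span}\{\xi,\eta\}$ gives
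$$\sigma(\eta)=\bar a(\xi+\eta)-\bar a(\xi)=\bar a(\eta).$$

*The case $m\ge3$.* Let $\sum_jc_j\eta_j=0$ be a linear relation among elements of $R$, and put
$$\omega:=\sum_jc_j\sigma(\eta_j)\in X^*.$$
It suffices to prove that $\omega=0$.

• *Step 1. A symmetry relation.* At almost every $\xi\in\mathcal D$ the function $g_0$ is differentiable, and $x(\xi):=\nabla_ug_0(\xi)$ is the maximizer in $g_0(\xi)$. The mapping $x(\cdot)$ is measurable and locally bounded. For $\eta=(\mu,w)\in R$, define the locally bounded function
$$p_\eta(\xi):=\sigma(\eta)\,x(\xi)-\mu F_1(x(\xi)).$$
We claim that, as distributions on $\mathcal D$,
$$\partial_{\eta'}p_\eta=\partial_\eta p_{\eta'},\qquad\forall\eta,\eta'\in R.\tag{15}$$

Consider the slices $\Sigma=\mathcal D\cap(\xi_0+\operatorname{span}\{\eta,\eta'\})$ with $\xi_0\in\mathcal D$. By Fubini's theorem, $x(\cdot)$ is defined almost everywhere on almost every slice. Fix such a slice. Since $m\ge3$, Lemma 3.2 gives an exact rule $a$ on $\Pi=\operatorname{span}\{\xi_0,\eta,\eta'\}$. The corresponding function $\varphi_1$ is finite and convex on $\Sigma$.

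If $\xi\in\Sigma$ and $x(\xi)$ is defined, the linear function
$$(\mu,w)\mapsto a(\mu,w)\,x(\xi)-\mu F_1(x(\xi))$$
is a minorant of $\varphi_1$ on $\Pi$. By (9), it equals $\varphi_1$ at $\xi$. In view of Lemma 3.3, it follows that
$$\partial_\eta\varphi_1=p_\eta\quad\text{and}\quad\partial_{\eta'}\varphi_1=p_{\eta'}\quad\text{almost everywhere on }\Sigma.$$
As $\varphi_1$ is locally Lipschitz on $\Sigma$, integration by parts gives
$$\int_\Sigma(p_\eta\,\partial_{\eta'}\psi-p_{\eta'}\,\partial_\eta\psi)=0,\qquad\forall\psi\in C_c^\infty(\mathcal D).$$
The integrand does not involve the rule $a$. Integrating over the slices proves (15).

• *Step 2. The derivative of $g_0$ in the direction $(0,\omega)$ is constant.* The $Y^*$-component of $\sum c_j\eta_j$ vanishes, so $\sum c_jp_{\eta_j}(\xi)=\omega x(\xi)$. By (15),
$$\partial_{\eta'}(\omega x(\cdot))=\sum_jc_j\partial_{\eta_j}p_{\eta'}=0,\qquad\forall\eta'\in R.$$
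Since $R$ spans $E$ and $\mathcal D$ is connected, there is $c\in\mathbb R$ with
$$\partial_{(0,\omega)}g_0(\xi)=\omega x(\xi)=c\quad\text{almost everywhere on }\mathcal D.\tag{16}$$

• *Step 3. Splitting a tangent hyperplane of $\mathcal D$.* Let $\xi$ be a boundary point at which $\operatorname{cl}\mathcal D$ has a unique supporting hyperplane. Write it as $\ker\ell$, where
$$\ell(\mu,w)=\mu y-wh\ge0\quad\text{on }\operatorname{cl}\mathcal D.$$
In this step and the next we prove that $\omega h=0$. We may assume that $h\ne0$.

Fix $\bar x\in\Omega$. For $\mu\in\operatorname{int}K^+$ we have $\mu F_0(x)=\sup_w[wx-g_0(\mu,w)]$, and $wh\le\mu y$ whenever $g_0(\mu,w)<\infty$. Hence
$$\mu F_0(\bar x+th)\le\mu F_0(\bar x)+t\mu y,\qquad\forall t>0.$$
The difference quotients of $\mu F_1$ and $\mu F_2$ along this ray are nondecreasing in $t$, and their sum is at most $\mu y$. So the limits
$$y_i:=\lim_{t\to\infty}t^{-1}F_i(\bar x+th),\qquad i=0,1,2,$$
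exist in $Y$, and $y_0=y_1+y_2\leqq_Ky$.

Divide the inequality $w(\bar x+th)-\mu F_i(\bar x+th)\le g_i(\mu,w)$ by $t$ and let $t\to\infty$. This gives
$$\ell_i(\mu,w):=\mu y_i-wh\ge0\quad\text{on }\operatorname{dom}g_i.\tag{17}$$
In particular, $0\le\ell_0\le\ell$ on $\operatorname{cl}\mathcal D$, so $\ell_0$ supports $\operatorname{cl}\mathcal D$ at $\xi$. By uniqueness, and since $h\neq0$, we get $\ell_0=\ell$. Thus $y=y_1+y_2$.

• *Step 4. Proof that $\omega h=0$.* We first note that
$$\ell(\zeta)>0\ \Longrightarrow\ \xi+t\zeta\in\mathcal D\ \text{ for some }t>0.\tag{18}$$
Otherwise, separating the ray $\xi+\mathbb R_+\zeta$ from $\mathcal D$ would give a second supporting hyperplane at $\xi$.

As $R\subset\operatorname{cl}\mathcal D$ spans $E$, we can fix $\bar\eta\in R$ with $\ell(\bar\eta)>0$. Take any $\eta\in R$. By (18), $\Pi:=\operatorname{span}\{\xi,\bar\eta,\eta\}$ meets $\mathcal D$. Since $m\ge3$, it carries an exact rule $a$. Consider the linear function on $\Pi$
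$$\kappa(\mu,w):=\mu y_1-a(\mu,w)h.$$
By (17) with $i=1,2$, we have $0\le\kappa\le\ell$ on $\Pi\cap\mathcal D$. The point $\xi$ lies in the closure of this set, so $\kappa(\xi)=0$.

By (18), $\kappa$ is then nonnegative on the open half-space $\{\zeta\in\Pi:\ell(\zeta)>0\}$. Thus $\kappa=\theta\ell$ on $\Pi$, with $\theta=\kappa(\bar\eta)/\ell(\bar\eta)$. Since $a(\bar\eta)=\sigma(\bar\eta)$, the number $\theta$ does not depend on $\eta$. We conclude that
$$\sigma(\eta)h=\mu y_1-\theta\ell(\eta),\qquad\forall\eta=(\mu,w)\in R.$$
The right-hand side is linear in $\eta$, so $\omega h=0$.

• *Step 5. Conclusion.* A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [10, Theorem 18.8]. By Steps 3 and 4, each of these half-spaces of $\operatorname{cl}\mathcal D$ is invariant under translation along $(0,\omega)$. Hence $\mathcal D+\mathbb R(0,\omega)=\mathcal D$.

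Fix $(\lambda,u)\in\mathcal D$. Since $g_0$ is locally Lipschitz on $\mathcal D$, (16) gives $g_0(\lambda,u+t\omega)=g_0(\lambda,u)+ct$ for all $t\in\mathbb R$. For every $x\in\Omega$, it follows that
$$t(\omega x-c)\le g_0(\lambda,u)-ux+\lambda F_0(x),\qquad\forall t\in\mathbb R.$$
So $\omega x=c$ on the open set $\Omega$, and $\omega=0$. ∎
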